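# How Fast Does the Compact Genetic Algorithm Learn Under Genetic Drift?

Claude

*Autonomous unpublished manuscript*

## Abstract

The compact genetic algorithm (cGA) learns $n$ binary decisions by comparing whole samples and moving its sampling probabilities in steps of size $1/K$. Its running time on the basic benchmark OneMax is known for $K\ge C\sqrt n\log n$. For smaller $K$, many decisions first drift to the wrong value. In that regime, Lengler, Sudholt and Witt proved a lower bound of $\Omega(nK^{1/3}+n\log n)$ and conjectured that the algorithm becomes efficient again when $K$ is of order $\log n$.

We prove this conjecture and find the true order of the running time: it is $\Theta(n\sqrt K+n\log n)$ whenever $C\log n\le K=O(\sqrt n)$. We also determine the transition to the known regime, up to a constant in an exponent. The proofs track each decision's bias, which resembles the task-advantage ratio from the theory of learning with verifiable rewards. In the cGA this bias changes as learning proceeds, and we construct potentials whose length scale follows it.

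## 1 Introduction

Estimation-of-distribution algorithms optimize a function by repeatedly sampling from a model and shifting it toward the better samples. The cGA (Harik et al., 1999) is among the simplest of them. It keeps one frequency for each bit, draws two strings, and moves the frequencies toward the better string. Its only parameter is the step size $1/K$.

The comparison does not reveal which bits made the winner better, so each frequency performs a weakly biased random walk. With small steps, the bias prevails. With larger steps, many frequencies reach the wrong end of their range and must be repaired later. This is called *genetic drift*. Its cost has remained unknown even for OneMax, the function that counts the ones in a string. The difficulty is a feedback loop: bits under repair add noise to the comparison, which weakens the bias on all other bits.

Barzilai, Wolf and Basri (2026) study a similar credit-assignment problem in reinforcement learning with verifiable rewards. They show that the update of a single decision is governed by its *task-advantage ratio*, the factor by which making that decision changes the chance of success. A uniform lower margin on this ratio gives convergence.

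The bias in the cGA can be written as a similar ratio. Here the margin varies between order $n^{-1/2}$ and order $1$, so a fixed lower bound loses too much. However, at any one time all bits have nearly the same margin, and that margin changes slowly. This lets us measure each frequency in units set by the current margin.

**Contributions.**

- Theorem 5.2 computes the advantage ratios and compares them across bits.
- Theorem 5.3 gives the upper bound $O(n\sqrt K+n\log n)$ for $C\log n\le K=O(\sqrt n)$, from every initial model.
- Theorem 5.4 gives the matching lower bound, raising the known exponent of $K$ from $1/3$ to $1/2$.
- Theorem 5.5 and Section 6 describe the whole dependence on $K\ge C\log n$. There are two efficient regimes, separated by a peak of order $n^{5/4}$.

## 2 Related Work

**Small steps.** Droste (2006) gave the first runtime analysis of the cGA. Sudholt and Witt (2019) determined its running time on OneMax for $K\ge C\sqrt n\log n$ and proved a general lower bound. Their analysis also identifies the bias of a bit as inversely proportional to the standard deviation of a sample's fitness.

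**Genetic drift.** The closest work is by Lengler, Sudholt and Witt (2021). For $K=O(\sqrt n/\log^2n)$, they prove the lower bound $\Omega(nK^{1/3}+n\log n)$ by confining the sampling variance between orders $K^{2/3}$ and $K^{4/3}$. They conjecture that the running time is bimodal in $K$, with a second efficient regime at logarithmic $K$.

Such a regime is known for a different algorithm, the univariate marginal distribution algorithm (Dang et al., 2019; Witt, 2019). Florescu et al. (2024) study large steps for the cGA on Dynamic BinVal. We know of no earlier polynomial upper bound for the cGA on OneMax with $K=o(\sqrt n)$.

**Outcome-level feedback and potential methods.** The advantage-ratio viewpoint comes from Barzilai et al. (2026). Their convergence theorem concerns softmax updates with large batches, and we do not invoke it. We also use three classical ideas: exponential potentials for gambler's ruin, variable drift (Johannsen, 2010), and the martingale $kl/((k+l)(k+l+1))$ of Pólya's urn.

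## 3 Learning From Comparisons

The following heuristic explains the answer. It is not used in the proofs.

Suppose that a constant fraction of the frequencies sit at the wrong border, so that about one leaves it per iteration. If the bias is $a$, a departing frequency escapes with probability of order $a$. It then needs about $K/a$ moves to cross its range. Hence about $K$ moves occur per iteration.

The number of moves per iteration also has the order of the sampling variance $V$. This suggests $V\approx K$ and $a\approx K^{-1/2}$, so that $n$ repairs take time $n\sqrt K$.

The gap in this argument is that the escape and the crossing happen at different times, under different biases. Allowing for this gives only $V_{\rm earlier}V_{\rm later}\approx K^2$, which is consistent with large oscillations. Both of our bounds therefore have to handle a changing bias.

## 4 Setting and Preliminaries

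**The algorithm.** We use the standard cGA with borders $1/n$ and $1-1/n$. As usual, the borders lie on the grid of frequencies, meaning that $M=K(1-2/n)$ is an even integer. Bit $i$ has a *level* $k_i\in\{0,\dots,M\}$ and frequency
$$p_i=\frac1n+\frac{k_i}K .$$
Unless stated otherwise, every level starts at $M/2$.

In each iteration, draw independent strings $x,y$ from $\bigotimes_i\mathrm{Bernoulli}(p_i)$. Put $\xi_i=x_i-y_i$ and $Z=\sum_i\xi_i$. If $Z\ge0$, then $x$ wins and $\varepsilon=1$. Otherwise $y$ wins and $\varepsilon=-1$. Each $k_i$ is replaced by $k_i+\varepsilon\xi_i$, clipped to $[0,M]$.

The running time $T$ is the first iteration in which the all-ones string is sampled. For the analysis, we let the process continue after $T$.

**Basic quantities.** Write
$$v_i=p_i(1-p_i),\qquad V=\sum_iv_i,\qquad D=\sum_i\Big(1-\frac{k_i}M\Big),\qquad \bar n=n+K^2 .$$
Bit $i$ is *contested* if $\xi_i\ne0$. These events are independent and have probabilities $2v_i$. Throughout, $n$ is sufficiently large, and $c,C$ denote positive constants independent of $n$ and $K$.

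**Known bounds.** We use two results of Sudholt and Witt (2019) for the standard initialization and polynomially bounded $K$.

- **(SW1)** $\mathbb ET=\Omega(K\sqrt n+n\log n)$.
- **(SW2)** There is a constant $C_1$ such that $\mathbb ET=O(K\sqrt n)$ whenever $K\ge C_1\sqrt n\log n$.

**Assumption 4.1.** $C_0\log n\le K\le n$, where $C_0$ is a sufficiently large absolute constant.

Larger polynomial values of $K$ are already covered by (SW1) and (SW2).

## 5 Main Results: The Running Time Under Genetic Drift

We treat winning the comparison as the analogue of passing a verifier.

**Definition 5.1 (Advantage ratio).** Conditional on bit $i$ being contested, let $\rho_i$ be the probability that the string with a one at $i$ wins, divided by the probability that the string with a zero at $i$ wins.

**Theorem 5.2.** *Let $a_i=\mathbb P(Z-\xi_i\in\{0,1\})$ and $a=\mathbb P(Z\in\{0,1\})$. In every state,*
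$$\mathbb P(\varepsilon\xi_i=\pm1)=v_i(1\pm a_i),\qquad \rho_i=\frac{1+a_i}{1-a_i}.$$
*Moreover,*
$$(1-v_i)a_i\le a\le a_i\le1-c,\qquad \frac c{\sqrt V}\le a\le\frac C{\sqrt V}.$$

We call $a$ the *margin*. Near a border, where $v_i$ is small, the margin of bit $i$ is almost exactly $a$.

### 5.1 Repairing Wrong Decisions

**Theorem 5.3.** *Under Assumption 4.1, from any initial levels with $D=D_0$,*
$$\mathbb ET\le C\Big(\bar n\log n+\sqrt{\bar nK(1+D_0)}\Big).$$

The proof counts a bit as having escaped once its level is a large multiple of $1/a$. This threshold rises when the variance grows. However, $V$ grows at most at about the relative rate $2a/K$ of the low frequencies themselves. The threshold is proportional to $\sqrt V$, so it rises only about half as fast, and escaping bits stay ahead of it.

### 5.2 The Cost of Repairs

**Theorem 5.4.** *There is $c_2>0$ such that, under Assumption 4.1, for $K\le c_2\sqrt n\log n$ and every $\zeta\in(0,1]$,*
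$$\mathbb P\big(T\le\zeta n\sqrt K\big)\le Ce^{CK/\sqrt n}\zeta^{2/3}+Cn^{-1/4}.$$

To finish faster, the algorithm would have to perform its repairs in bursts of many more than $K$ bits. We rule this out with a potential on pairs of bits. It builds on the Pólya martingale, which is insensitive to growth shared by both bits.

Together with the known bounds, these results give the following.

**Theorem 5.5.** *Under Assumption 4.1,*
$$c\Big(n\log n+K\sqrt n+n\sqrt K\,e^{-CK/\sqrt n}\Big)\le\mathbb ET\le C\Big(n\log n+K\sqrt n+n\sqrt K\,e^{-cK/\sqrt n}\Big).$$

All proofs are in the appendices.

## 6 Which Step Sizes Are Efficient?

### 6.1 Two Efficient Regimes

Theorem 5.5 gives the following orders.

| Range of $K$ | Expected running time |
|---|---|
| $C_0\log n\le K\le\log^2n$ | $\Theta(n\log n)$ |
| $\log^2n\le K=O(\sqrt n)$ | $\Theta(n\sqrt K)$ |
| $\sqrt n\le K\le C_1\sqrt n\log n$ | $\Theta(n\log n)+n^{5/4}e^{-\Theta(K/\sqrt n)+O(1)}$ |
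| $C_1\sqrt n\log n\le K\le n$ | $\Theta(K\sqrt n)$, previously known |

The running time is thus $\Theta(n\log n)$ both near $K=C_0\log n$ and near $K=C_1\sqrt n\log n$. Between them it reaches $\Theta(n^{5/4})$, at $K=\Theta(\sqrt n)$. This is the conjectured bimodality.

### 6.2 Dependence on the Initial Model

Barzilai et al. show that a poor base model can reverse an advantage and prevent learning. On OneMax, every advantage ratio exceeds one in every state, and the borders keep each decision available. For $C_0\log n\le K=O(\sqrt n)$, Theorems 5.3 and 5.5 give a stronger conclusion. The uniform initial model is, up to a constant factor, as slow as the worst initial model.

## 7 Discussion

The new estimates use the fitness function only through Theorem 5.2, so they apply to any rule for choosing the winner that has the same transition probabilities and margin bounds.

Two constants remain undetermined. We do not find the smallest admissible $C_0$, and the constants in the two exponents of Theorem 5.5 differ. The running time is therefore not determined within a constant factor inside the window $\sqrt n\ll K<C_1\sqrt n\log n$. Another open direction is general linear functions, where different bits can have very different margins.

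## References

- D. Barzilai, Y. Wolf and R. Basri. When is compositional reasoning learnable from verifiable rewards? arXiv:2602.07992, 2026.
- D.-C. Dang, P. K. Lehre and P. T. H. Nguyen. Level-based analysis of the univariate marginal distribution algorithm. *Algorithmica* 81, 2019.
- S. Droste. A rigorous analysis of the compact genetic algorithm for linear functions. *Natural Computing* 5, 2006.
- C. Florescu, M. Kaufmann, J. Lengler and U. Schaller. Faster optimization through genetic drift. *PPSN*, 2024.
- G. Harik, F. Lobo and D. Goldberg. The compact genetic algorithm. *IEEE Transactions on Evolutionary Computation* 3, 1999.
- D. Johannsen. *Random Combinatorial Structures and Randomized Search Heuristics.* PhD thesis, Saarland University, 2010.
- J. Lengler, D. Sudholt and C. Witt. The complex parameter landscape of the compact genetic algorithm. *Algorithmica* 83, 2021.
- D. Sudholt and C. Witt. On the choice of the update strength in estimation-of-distribution algorithms and ant colony optimization. *Algorithmica* 81, 2019.
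- C. Witt. Upper bounds on the running time of the univariate marginal distribution algorithm on OneMax. *Algorithmica* 81, 2019.

## A Proofs of Theorems 5.2 and 5.3

### A.1 Additional Notation

In one-step estimates, expectations and variances are conditional on the past. A prime on a random quantity marks its value after the step, and $\Delta$ denotes its change. We fix $C_0$ last, so every bound of the form $e^{-cK}$ may be taken to be at most $n^{-7}$.

A bit is *interior* if $0<k_i<M$, and *low* if $k_i\le M/2$. Let $n_0$ count the bits at level $0$, let $m$ count the low bits, and let $V_{\rm low}$ be the sum of $v_i$ over low bits.

We have $1/2\le V\le n/4$. With $u=k_i/M$,
$$u(1-u)\le v_i\le\min(u,1-u)+1/n. \tag{1}$$
The number $N$ of contested bits is a sum of independent indicators with mean $2V$. Hence
$$\mathbb Ee^{zN}\le e^{4zV}\qquad(0\le z\le1). \tag{2}$$

### A.2 Proof of Theorem 5.2

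Put $\pi_j=\mathbb P(Z-\xi_i=j)$. The difference of two independent copies of an integer variable has a symmetric law, and by Cauchy–Schwarz its largest atom is at zero. This applies to both $Z$ and $Z-\xi_i$. We have
$$\mathbb P(\varepsilon\xi_i=1)=v_i\big[\mathbb P(Z-\xi_i\ge-1)+\mathbb P(Z-\xi_i\le0)\big]=v_i(1+a_i).$$
Subtracting from $2v_i$ gives the other probability and the formula for $\rho_i$.

Conditioning on $\xi_i$ gives $a=a_i-v_i(\pi_0-\pi_2)$. Since $0\le\pi_0-\pi_2\le a_i$, it follows that $(1-v_i)a_i\le a\le a_i$.

Next, $\mathbb P(Z=0)\le a\le2\mathbb P(Z=0)$. Chebyshev's inequality gives $\mathbb P(|Z|\le2\sqrt V)\ge1/2$, so $\mathbb P(Z=0)\ge c/\sqrt V$. Fourier inversion gives
$$\mathbb P(Z=0)=\frac1{2\pi}\int_{-\pi}^{\pi}\prod_j\big(1-2v_j(1-\cos t)\big)\,dt\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2V(1-\cos t)}dt\le\frac C{\sqrt V}.$$
The same integral bound, with $V-v_i\ge1/2$ in place of $V$, shows that $\pi_0$ is bounded away from $1$. Finally, $a_i\le(1+\pi_0)/2$ by symmetry. ∎

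For an interior bit at level $k$ and any function $f$, we obtain
$$\mathbb E\Delta f(k_i)=v_i(1+a_i)\big(f(k+1)-f(k)\big)+v_i(1-a_i)\big(f(k-1)-f(k)\big). \tag{3}$$
At a border, the blocked move is omitted.

### A.3 Additional Lemmas for Theorem 5.3

**Lemma A.1.** *If each possible one-step change of $f_i(k_i)$ has absolute value at most $b_i$, then*
$$\operatorname{Var}\Big(\Delta\sum_if_i(k_i)\Big)\le4\sum_iv_ib_i^2.$$

*Proof.* Write $\Delta f_i=\alpha_i\varepsilon\xi_i+\beta_i|\xi_i|$, where $\alpha_i^2+\beta_i^2\le b_i^2$. Since $\varepsilon^2=1$, the sum of the first terms has second moment $2\sum v_i\alpha_i^2$. By independence, the sum of the second terms has variance at most $2\sum v_i\beta_i^2$. The variance of the total is at most twice the sum of these bounds. ∎

**Lemma A.2.** *Let $U=\sum_i(1-2p_i)\Delta p_i$. Then $\Delta V\le U$, and both $|U|$ and $|\Delta V|$ are at most $N/K$. Moreover, for every $i$,*
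$$|\mathbb EU|\le\frac{2aV+2}K,\qquad \mathbb E\big[|U|\,\big|\,\xi_i\big]\le\frac{C\sqrt V}K,$$
$$|\mathbb E\Delta V|\le\frac{C\sqrt V}K+\frac{2V}{K^2},\qquad \operatorname{Var}(\Delta V)\le\frac{4V}{K^2}.$$

*Proof.* We have $\Delta V=U-\sum_i(\Delta p_i)^2$, and $p(1-p)$ is $1$-Lipschitz. This gives the pathwise claims.

An interior bit contributes $2a_iv_i(1-2p_i)/K$ to $\mathbb EU$, and $a_i|1-2p_i|\le a_i(1-v_i)\le a$. A border bit contributes at most $2/(nK)$ in absolute value. This bounds $\mathbb EU$, and hence $\mathbb E\Delta V$.

For the conditional bound, use
$$K|U|\le\Big|\sum_{j\text{ interior}}(1-2p_j)\xi_j\Big|+\sum_{j\text{ border}}|\xi_j|.$$
Given $\xi_i$, the right side has mean at most $\sqrt{2V}+3$. The variance bound follows from Lemma A.1. ∎

Our first potential counts the bits that have not yet escaped. For a constant $b$, put
$$\tilde V=V+b^2,\qquad\theta=\frac1{b\sqrt{\tilde V}},\qquad w(k)=\Big(1-\frac kM\Big)e^{-\theta k},\qquad W=\sum_iw(k_i).$$
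The scale $\theta$ is recomputed after every step.

**Lemma A.3.** *For a sufficiently large constant $b$,*
$$\mathbb E\Delta W\le-ca\frac{n_0}n+C\frac{aV}Ke^{-\theta M/8}.$$

*Proof.* Until $b$ is fixed, constants do not depend on it. Note that $1/\tilde V\le\theta\le\min(b^{-2},Ca/b)$. In this proof, $w$ always uses the current value of $\theta$.

*The change of scale.* Since $\theta$ is convex and decreasing in $V$, we have $\theta'\ge\theta(1-U/(2\tilde V))$. Apply $e^z\le1+z+z^2e^{|z|}$ with $z=\theta k'U/(2\tilde V)$, using $k'\le K$ and $|U|\le N/K$. The new contribution of a bit is then at most
$$w(k')+\psi(k')R,\qquad\text{where}\quad\psi(k)=\theta k\,w(k),\quad R=\frac U{2\tilde V}+\frac\theta Ke^{2N/\tilde V}.$$
By Lemma A.2 and (2), for large $b$,
$$\mathbb ER\le\frac{a+C\theta}K\le\frac{1.1a}K,\qquad\mathbb E\big[|R|\,\big|\,\xi_i\big]\le\frac{Ca}K. \tag{4}$$

*Interior bits.* Let
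$$d_k=w(k)-w(k+1)=e^{-\theta k}\Big[\Big(1-\frac kM\Big)(1-e^{-\theta})+\frac{e^{-\theta}}M\Big].$$
This formula gives $d_{k-1}\le e^{2\theta}d_k$ and $\theta w(k)\le1.1d_k$. By (3), for large $b$,
$$\mathbb E[w(k')-w(k)]\le v_id_k\big[(1-a)e^{2\theta}-1-a\big]\le-1.9\,av_id_k.$$

Next, $|\psi(k')-\psi(k)|\le2(1+\theta K)d_k$, and this difference vanishes unless the bit is contested. By (4), for large $b$ and $n$,
$$\mathbb E\big[(\psi(k')-\psi(k))R\big]\le C(1/K+\theta)\,av_id_k\le0.1\,av_id_k.$$

Finally, (1) and (4) give $\psi(k)\mathbb ER\le1.1\,av_i\theta e^{-\theta k}$. For $k\le M/4$ this is at most $1.7\,av_id_k$, so the bit's total contribution is nonpositive. The other interior bits together contribute at most $1.1\,aV\theta e^{-\theta M/4}$.

*Border bits.* We have $\psi(0)=\psi(M)=0$. A bit at level $0$ contributes at most $-v_id_0+Cv_i\theta/K\le-c\theta/n$. A bit at level $M$ contributes at most $Ce^{-\theta M/4}/(nK)$.

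Now fix $b$ and sum over bits. The claim follows from $\theta\ge ca$, $aV\ge c$ and $\theta Ke^{-\theta M/8}\le C$. ∎

The distance $D$ measures progress well when $V$ is large. When $V$ is small, it is disturbed by harmless excursions from the upper border. The next potential discounts those excursions.

**Lemma A.4.** *There are a constant $V_1$ and a function $\Xi$ of the state, with $0\le\Xi\le D$, such that*
$$\mathbb E\Delta\Xi\le-\frac{aV^*}{2K}+Cn^{-6},\qquad\text{where}\quad V^*=\begin{cases}V,&V>V_1,\\V_{\rm low},&V\le V_1.\end{cases}$$

*Proof.* For a small constant $\lambda>0$, define
$$\phi(k)=\gamma\sum_{l=k}^{M-1}\min\big(1,e^{-\lambda(l-M/2)}\big),$$
where $\gamma\in[1/M,2/M]$ is chosen so that $\phi(0)=1$. Put $Q=\sum_i\phi(k_i)$ and $Y=D-Q$.

The function $1-k/M-\phi(k)$ is concave, vanishes at both ends, and has increments of size at most $1/M$. For large $n$, its value at $M/2$ is at least $1/4$. It therefore lies between $\frac12\min(u,1-u)$ and $\min(u,1-u)$, where $u=k/M$. By (1),
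$$Y/2\le V\le1+2Y,\qquad|\Delta Y|\le N/M.$$

Choose $Y_0\ge1$ so that $V\ge Y_0/2$ implies $aV\ge4$, and put $V_1=1+4Y_0$. Neither constant depends on $\lambda$. Define
$$\chi(z)=\min\big(1,e^{\lambda M(z-2Y_0)}\big),\qquad\Xi=Q+\int_0^Y\chi(z)\,dz.$$
Then $0\le\Xi\le D$, and
$$\Delta\Xi=(1-\chi(Y))\Delta Q+\chi(Y)\Delta D+\mathcal R,\qquad\mathcal R=\int_Y^{Y'}\big(\chi(z)-\chi(Y)\big)dz.$$

*The remainder.* Since $\log\chi$ is $\lambda M$-Lipschitz, $\mathcal R\le\chi(Y)N(e^{\lambda N}-1)/M$. If $Y\le4Y_0$, then $V$ is bounded, and (2) gives $\mathbb E\mathcal R\le\chi(Y)/M$ for small $\lambda$.

If $Y>4Y_0$, then $\mathcal R=0$ unless $N>MY/2\ge MV/6$. By (2), this event has probability at most $e^{-cK}$, and always $\mathcal R\le n$. In both cases,
$$\mathbb E\mathcal R\le\chi(Y)/M+n^{-6}.$$

*The two drifts.* Equation (3) gives $\mathbb E\Delta D\le(3-2aV)/M$. Hence $\mathbb E\Delta D+1/M\le-aV/M$ when $Y\ge Y_0$.

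When $Y<2Y_0$ we have $V\le V_1$, so $a$ is at least a fixed positive constant. Take $\lambda$ below that constant, so that $(1-a)e^\lambda\le1$. By (3), each bit below level $M$ then contributes at most $-av_i(\phi(k_i)-\phi(k_i+1))$ to $\mathbb E\Delta Q$. The bits at level $M$ contribute at most $e^{-cK}$ in total. Thus $\mathbb E\Delta Q\le-aV_{\rm low}/M+n^{-7}$.

*Conclusion.* Up to an error $Cn^{-6}$, the drift of $\Xi$ is at most:

- $-aV/M$ if $Y\ge2Y_0$, since then $\chi(Y)=1$;
- $-aV_{\rm low}/M$ if $Y_0\le Y<2Y_0$;
- $-aV_{\rm low}/(2M)$ if $Y<Y_0$, since then $\chi(Y)\le n^{-7}$.

As $V>V_1$ implies $Y>2Y_0$, the lemma follows. ∎

**Lemma A.5.** *There is a function $\Psi$ of the state, with $0\le\Psi\le CD$, such that*
$$\mathbb E\Delta\Psi\le-ca\Gamma+n^{-5},\qquad\text{where}\quad\Gamma=\frac{n_0}n+\frac{V^*}K\ge\frac m{2\bar n}.$$

*Proof.* Let $\Psi$ be $W$ plus a large constant multiple of $\Xi$, and note that $W\le D$. If $V>V_1$, the drift of the second term absorbs the positive term in Lemma A.3. If $V\le V_1$, then $\theta\ge c$ and that positive term is $O(n^{-7})$. The bound on $\Gamma$ holds because each low bit above level $0$ has $v_i\ge1/(2K)$. ∎

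### A.4 Proof of Theorem 5.3

Call a state *good* if $m=0$ and $V\le V_1$. In a good state, every $p_i$ exceeds $1/2$. The optimum is therefore sampled with probability at least
$$\prod_ip_i\ge e^{-2\sum_i(1-p_i)}\ge e^{-4V_1}.$$
So the expected number of good iterations up to $T$ is $O(1)$.

Consider a state that is not good, and put $z=m+V$. By (1), $1+\Psi\le Cz$.

- If $V\le V_1$, then $m\ge1$ and $a\ge c$. Hence $a\Gamma\ge cz/\bar n$.
- If $V>V_1$, then $\Gamma\ge V/K$ and $\Gamma\ge z/(3\bar n)$. Taking the geometric mean and using $a\ge c/\sqrt V$ gives $a\Gamma\ge c\sqrt{z/(\bar nK)}$.

For a large constant $C'$, let
$$H(x)=C'\Big(\bar n\log(1+x)+\sqrt{\bar nK(1+x)}\Big).$$
This function is increasing and concave, and its derivative is $O(n^2)$. Lemma A.5 and the tangent-line inequality give $\mathbb E\Delta H(\Psi)\le-1$ outside good states, and $\mathbb E\Delta H(\Psi)\le1$ in good states.

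Sum these bounds up to $\min(T,t)$ and let $t\to\infty$. We obtain $\mathbb ET\le H(\Psi_0)+O(1)$, and $\Psi_0\le CD_0$ finishes the proof. ∎

## B Proof of Theorem 5.4

Put $\kappa=1+K/\sqrt n$.

### B.1 Many Bits Reach the Wrong Border

**Lemma B.1.** *There are constants $c_1\in(0,1)$, $c_2>0$ and $B\ge10$ with the following property. Suppose $K\le c_2\sqrt n\log n$, and put*
$$\beta=B\kappa,\qquad t_0=\lfloor c_1K^2/\kappa\rfloor,\qquad m_0=ne^{-\beta}.$$
*Then $m_0\ge n^{3/4}$. With probability $1-O(n^{-1/4})$, we have $V_t\ge n/8$ for all $t\le t_0$, and at least $m_0$ bits visit level $0$ by time $t_0$.*

*Proof.* We choose $c_1$, then $B$, and finally $c_2\le1/(8B)$. The last choice ensures $m_0\ge n^{3/4}$.

Initially $V=n/4$, and $t_0\le c_1\min(K^2,K\sqrt n)$. By Lemma A.2, the accumulated drift of $V$ up to $t_0$ is at most $Cc_1n$ in absolute value. Its martingale part has variance at most $n$. For small $c_1$, Kolmogorov's inequality shows that $V$ stays at least $n/8$ with probability $1-O(1/n)$. While it does, $Ka_i\le C\kappa$.

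Let $f(p)=e^{-\beta\sqrt p}$, whose second derivative is at least $\beta^2f(p)/(4p)$. Consider an interior frequency $p\le3/4$. On $[p-1/K,p+1/K]\subset(0,2p]$, the function $f$ stays within a factor $2$ of $f(p)$, because $\beta/\sqrt K\to0$. Its second difference is therefore at least $\beta^2f(p)/(16pK^2)$. Each first difference has size at most $2\beta f(p)/(K\sqrt p)$. By (3), for large $B$,
$$\mathbb E\Delta f(p_i)\ge\frac{f(p_i)}{K^2}\Big(\frac{\beta^2}{64}-C\kappa\beta\Big)\ge\eta f(p_i),\qquad\eta=\frac{\beta^2}{100K^2}.$$

Let $\tau_i$ be the first time that $k_i=0$ or $p_i>3/4$. Then
$$F_t=\sum_i(1+\eta)^{-(t\wedge\tau_i)}f\big(p_i(t\wedge\tau_i)\big)$$
is a submartingale until $V$ falls below $n/8$. By Lemma A.1, its martingale part up to $t_0$ has variance at most $16n\beta^2$. Hence $F_{t_0}\ge ne^{-\beta/\sqrt2}-n^{2/3}$ with probability $1-O(n^{-1/4})$.

For $B\ge400/c_1$ we have $(1+\eta)^{-t_0}\le e^{-\beta}$. So a bit that has not visited level $0$ contributes at most $e^{-\beta\sqrt3/2}$ to $F_{t_0}$, while any other bit contributes at most $1$. The number of bits that have visited level $0$ is at least
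$$n\big(e^{-\beta/\sqrt2}-e^{-\beta\sqrt3/2}\big)-n^{2/3}\ge m_0.\qquad∎$$

### B.2 Repairs Cannot Come in Large Bursts

Let $\delta>0$ be a small constant and put $J=\lfloor\delta M\rfloor$. A bit becomes *active* when it first visits level $0$. It is *retired* permanently when it next reaches level $J$. Put
$$X=\frac1K\sum_{i\text{ active}}k_i.$$

**Lemma B.2.** *For sufficiently small $\delta$ and every bounded stopping time $\tau$,*
$$\mathbb E\sum_{t<\tau}a(t)X_t^2\le CK^2\,\mathbb E\sum_{t<\tau}a(t)+CK\,\mathbb E\tau,$$
*where $a(t)$ is the margin at time $t$.*

*Proof.* Take a constant $\mu\ge1$ with $\mu\delta\le1/6$. Until $\mu$ and $\delta$ are fixed, other constants do not depend on them. Put
$$L=\delta\min(\sqrt V,K),\qquad h=\mu/K.$$
For levels $k,l$, write $s=k+l$ and $\sigma=s+L$, and define
$$G(k,l)=\frac{kl\,e^{-hs}}{\sigma(\sigma+1)},\qquad\Phi=\sum_{\substack{i\ne j\\\text{active}}}G(k_i,k_j).$$
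We have $0\le G\le1$. Activation adds only zero terms, and retirement removes nonnegative terms. It therefore suffices to bound the change of each current term.

First consider active bits $i,j$ at levels $k,l\ge1$. Then $2\le\sigma\le3\delta K$, so $h\sigma\le1/2$.

*Step 1: the main term.* Hold $L$ fixed. In (3), replace $v_i(1\pm a_i)$ by $(k/K)(1\pm a)$, and do likewise for $j$. The two resulting one-bit drifts sum to
$$\frac{kl}Ke^{-hs}\Big[(1+a)(A_+e^{-h}-A)+(1-a)(A_-e^{h}-A)\Big], \tag{5}$$
where
$$A=\frac s{\sigma(\sigma+1)},\qquad A_+=\frac{s+2}{(\sigma+1)(\sigma+2)},\qquad A_-=\frac{s-2}{(\sigma-1)\sigma}.$$
Direct subtraction gives
$$A_+-A=\frac{2L}{\sigma(\sigma+1)(\sigma+2)},\qquad A_--A=-\frac{2(L+1)}{(\sigma-1)\sigma(\sigma+1)}.$$
Theorem 5.2 gives $aL\le C\delta$ and $1-a\ge c$. So, for small $\delta$,
$$(1+a)(A_+-A)+(1-a)(A_--A)\le\frac{2\,[2aL-(1-a)]}{\sigma(\sigma+1)(\sigma+2)}\le-\frac c{\sigma^3}.$$
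Since $A_+\ge A\ge A_-\ge0$, the factors $e^{\mp h}$ add at most $-2ahA+Ch^2/\sigma$ to the bracket in (5). Thus (5) is at most
$$\frac{kl}K\Big[\frac{-c+C(\mu\delta)^2}{\sigma^3}-\frac{\mu as}{2K\sigma^2}\Big].$$

*Step 2: the true transition probabilities.* The $d$-th derivative of $e^{-hs}/(\sigma(\sigma+1))$ in $s$ is $O(\sigma^{-2-d})$ for $d\le2$. Hence the first and second differences of $G$ in $k$ are $O(l/\sigma^2)$ and $O(l/\sigma^3)$. Its mixed differences are $O(\sigma^{-2})$; for $\sigma<4$, this last bound follows from $G\le1$.

By Theorem 5.2 and $p_i\le2k/K$,
$$\Big|v_i-\frac kK\Big|\le\frac1n+\frac{Ck^2}{K^2},\qquad\Big|v_ia_i-\frac kKa\Big|\le\frac1n+\frac{Cak^2}{K^2}.$$
In (3), the first error multiplies a second difference, and the second multiplies a central first difference. Also, both bits move simultaneously with probability at most $Ckl/K^2$. Therefore the true drift at fixed $L$ exceeds (5) by at most
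$$\frac{Cs}{n\sigma^2}+\frac{kl}K\Big[\frac{C\delta}{\sigma^3}+\frac{Cas}{K\sigma^2}\Big].$$

*Step 3: the change of $L$.* As a function of $V$, the scale $L$ is concave, nondecreasing and zero at zero. Hence $|\Delta L|\le L|\Delta V|/V$, and Lemma A.2 gives $\mathbb E|\Delta L|\le C\delta/K$.

The event $L'<L/2$ requires $N>KV/2$, which has probability at most $n^{-7}$ by (2). Since $\Phi\le n^2$, we may replace $L'$ by $\max(L',L/2)$ at a total cost of at most $1$ in $\mathbb E\Delta\Phi$. After this replacement, updating $L$ increases $G(k',l')$ by at most $C|\Delta L|kl/\sigma^3$. The expected increase is at most $C\delta kl/(K\sigma^3)$.

*Step 4: summing over pairs.* Fix $\mu$ large and then $\delta$ small. Steps 1–3 give
$$\mathbb E\Delta G\le-\frac{kl}K\Big[\frac c{\sigma^3}+\frac{as}{K\sigma^2}\Big]+\frac{Cs}{n\sigma^2}.$$
If $s\ge L$, then $s/\sigma^2\ge1/(4K)$. If $s<L$, then $\sigma^{-3}\ge(2L)^{-3}\ge ca/K^2$. In either case,
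$$\mathbb E\Delta G\le-\frac{ckl}{K\sigma^3}-\frac{cakl}{K^3}+\frac Cn\Big[\frac k{(k+L)^2}+\frac l{(l+L)^2}\Big]. \tag{6}$$

Inequality (6) also holds when $k=0<l$. In that case $G$ stays zero unless bit $i$ is contested, which has probability at most $2/n$, and its new value is at most $Cl/(l+L)^2$. The case $l=0<k$ is symmetric. Pairs with $k=l=0$ contribute at most $4/n^2$ each.

Put $\ell_r=2^rL$. Divide the active bits with positive level into groups: group $0$ has $k_i\le\ell_0$, and group $r\ge1$ has $\ell_{r-1}<k_i\le\ell_r$. Let $S_r$ be the sum of $k_i/\ell_r$ over group $r$.

In the first term of (6), keep only pairs within a group. Summed over all pairs, the first and last terms of (6) are then at most
$$\sum_r\frac1{\ell_r}\Big[CS_r-\frac cK(S_r^2-S_r)\Big]\le\sum_r\frac{CK}{\ell_r}\le\frac{CK}L\le C(Ka+1).$$
The middle terms sum to at most $-ca(X^2-X)/K$. Using $X\le(X^2+1)/2$, we conclude that
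$$\mathbb E\Delta\Phi\le-\frac{caX^2}K+C(Ka+1).$$
Sum this up to $\tau$, using $\Phi_0=0$ and $\Phi\ge0$. ∎

### B.3 Completing the Proof

Let $t^*=\lfloor\zeta n\sqrt K\rfloor$. Let $\tau$ be the earliest of the following times:

- $t^*$;
- the first time that at least $m_0/2$ bits are retired;
- $t_0$, if fewer than $m_0$ bits have been activated by then.

Let $\varpi$ be the probability that at least $m_0/2$ bits are retired at time $\tau$.

For $t_0\le t<\tau$, at least $m_0/2$ bits are active and hence low. Summing Lemma A.5 over these times, and using $\Psi\le Cn$, gives
$$\mathbb E\sum_{t<\tau}a(t)\le t_0+\frac{Cn\bar n}{m_0}\le Cn\kappa^2e^\beta. \tag{7}$$

The quantity $KX+J\cdot\#\{\text{retired bits}\}$ starts at zero. By (3), its drift is at most $C(aX+1)$. Hence
$$cKm_0\varpi\le\mathbb E\sum_{t<\tau}\big(a(t)X_t+1\big).$$

By (1), $X\le2V$, so $aX\le C\sqrt X$. Splitting according to whether $X\le\Lambda K$ shows that, for every $\Lambda\ge1$,
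$$aX\le C\sqrt{\Lambda K}+\frac{aX^2}{\Lambda K}.$$
Lemma B.2 and (7) now give
$$Km_0\varpi\le Ct^*\sqrt{\Lambda K}+\frac{CKn\kappa^2e^\beta}\Lambda.$$
Take $\Lambda=\zeta^{-2/3}$. Since $\kappa^2\le e^\beta$, we obtain $\varpi\le Ce^{3\beta}\zeta^{2/3}$.

Outside an event of probability $\varpi+O(n^{-1/4})$, the conclusion of Lemma B.1 holds and $\tau=t^*$. Then, at every time $t<t^*$, either $V\ge n/8$ or at least $m_0/2$ bits are low. In both cases, $\sum_i(1-p_i)\ge\sqrt n$.

An iteration from any such state samples the optimum with probability at most $2e^{-\sqrt n}$. Therefore
$$\mathbb P(T\le t^*)\le Ce^{3\beta}\zeta^{2/3}+O(n^{-1/4})+2t^*e^{-\sqrt n},$$
which proves the theorem. ∎

## C Proof of Theorem 5.5

**Lower bound.** The first two terms come from (SW1). For $K\le c_2\sqrt n\log n$, apply Theorem 5.4 with $\zeta=c'e^{-C'K/\sqrt n}$. For suitable constants, its right side is at most $1/2$, which gives the third term. For larger $K$, the third term is at most $K\sqrt n$ once the constant in its exponent is large enough.

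**Upper bound.** For $K\le\sqrt n$, use Theorem 5.3. For $K\ge C_1\sqrt n\log n$, use (SW2). It remains to treat the window between these values.

In every state, $a\ge\alpha:=c_0/\sqrt n$ for a constant $c_0>0$. Put $t_1=\lceil K^2\rceil$ and fix a bit. By (3), $e^{-\alpha k_i}$ has nonpositive drift below level $M$, and drift at most $2\alpha e^{-\alpha M}/n$ at level $M$. In this window, $2\alpha t_1/n\le1$. By optional stopping, the bit reaches a level at most $M/4$ by time $t_1$ with probability at most $2e^{-\alpha M/4}$.

Until that happens, (1) and (3) show that $z=1-k_i/M$ satisfies
$$\mathbb E\Delta z\le-\frac{\alpha z}{2M}+\frac1{nM}.$$
Iterating this inequality and summing over bits gives
$$\mathbb ED_{t_1}\le2ne^{-\alpha M/4}+ne^{-\alpha K/2}+2/\alpha.$$

Apply Theorem 5.3 at time $t_1$, and then Jensen's inequality. This yields
$$\mathbb ET\le Cn\log^3n+C\frac K{\sqrt n}\,n\sqrt K\,e^{-\alpha M/8}.$$
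For sufficiently small $c$, the second term is $O(n\sqrt K\,e^{-cK/\sqrt n})$. The first is as well, because $n\sqrt K\,e^{-cK/\sqrt n}\ge n^{9/8}$ throughout the window when $c\le1/(8C_1)$. ∎
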